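\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\renewcommand{\thethm}{\Alph{thm}}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{When is a random determinant a square?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

We study the probability that the determinant of a random integer matrix is a square, counting $0$ as a square. We find it asymptotically, at every density up to $\frac12$, for i.i.d.\ entries which are not enormous and take no single non-zero value too often. To be precise, let $\xi$ be an integer-valued random variable, whose law may depend on $n$, and put
\[
\alpha=\PP(\xi\ne0),\qquad \kappa=\max_{x\ne0}\PP(\xi=x).
\]
Let $X$ be an $n\times n$ matrix whose entries are independent copies of $\xi$.

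\begin{thm}\label{thm:A}
There is an absolute constant $\kappa_0>0$ with the following property. If $0<\alpha\le\frac12$, $\kappa\le\kappa_0$ and $|\xi|\le\exp(e^{\alpha n})$, then, as $n\to\infty$ and uniformly in the law of $\xi$,
\begin{align*}
\PP(\det X\text{ is a square})&=(1+o(1))\,\PP(X\text{ has a zero row or column})\\
&=(1+o(1))\big(1-e^{-2n(1-\alpha)^n}\big).
\end{align*}
\end{thm}

The condition on $\kappa$ is automatic once $\alpha\le\kappa_0$. For the laws covered by the theorem, the probability of a square tends to $0$ exactly when $\alpha n-\log n\to\infty$, and it tends to $1-\exp(-2e^{-t})$ when $\alpha n-\log n\to t$. The main step is a bound for non-zero squares, which survives a deterministic shift.

\begin{thm}\label{thm:B}
There are absolute constants $c,\kappa_0,n_0>0$ such that the following holds. Let $n\ge n_0$ and $\frac{\log n}{2n}\le\alpha\le\frac12$. Let $S$ be a deterministic integer matrix, and assume that the entries of $M=S+X$ are bounded in absolute value by $H\ge1$. Then for every integer $a\ne0$,
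\[
\PP(\det M=ay^2\text{ for some integer }y\ne0)\le\alpha^{c\alpha n}\log(2H).
\]
If $\kappa\le\kappa_0$, then this probability is also at most $e^{-3\alpha n}\log(2H)$.
\end{thm}

Both theorems rest on a comparison of squares with zero, which needs no independence inside the rows.

\begin{thm}\label{thm:C}
Let $M$ be an $n\times n$ integer matrix with independent rows, the first two having the same law, and with entries bounded in absolute value by $H\ge1$. Put $\rho=\PP(\det M=0)$. Then, with $C$ absolute, every integer $a\neq0$ satisfies
\[
\PP(\det M=ay^2\text{ for some integer }y\ne0)\le Cn\log(2nH)\sqrt\rho\,\log(2/\rho).
\]
Further, if $\PP(\xi=0)=\frac12$ and $\PP(\xi=1)=\PP(\xi=-1)=\frac14$, then for large $n$
\[
\PP(\det X\text{ is a square})\le n^4(3/8)^{n/2}.
\]
\end{thm}

The exponent of $\rho$ is best possible, as the rows $(x,1)$ and $(x',1)$ with $x,x'$ independent and uniform on $\{1,\dots,H\}$ show.

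The law in the second clause is the one considered by Bary-Soroker and Kozma \cite{BK}, who proved the bound $n^{-1/6+o(1)}$. We know of no later improvement in the literature. Their motivation was the discriminant of a random polynomial, on which see \cite{BBK}. For their law we fall short of an asymptotic formula: it has $\kappa=\frac14$, so Theorem~\ref{thm:A} does not apply, and a gap remains between Theorem~\ref{thm:C} and the lower bound $(2-o(1))n2^{-n}$.

For entries that are suitably non-degenerate modulo primes, the qualitative statement can also be read off from the universality of cokernels \cite{NW}. See \cite{JLY} for such universality at densities of order $\frac{\log n}n$. That zero rows and columns are the main cause of \emph{singularity} is known for sparse $0/1$ matrices \cite{BR,LT,Hu} and for fixed finitely supported laws such as the one above \cite{JSS}. For general sparse integer laws, a bound $e^{-c\alpha n}$ on singularity appears in \cite{NP}. We include a proof of the singularity estimate that Theorem~\ref{thm:A} needs.

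In what follows $c$ and $C$ are positive absolute constants, and $o(1)$ is uniform in all laws. We write $e(x)=e^{2\pi ix}$, and $u\wedge v=u_1v_2-u_2v_1$ for $u,v\in\ZZ^2$. We will often use the Kolmogorov--Rogozin inequality \cite{R}: if $\alpha\le\frac12$, the $\xi_j$ are independent copies of $\xi$, and $u\in\mathbb R^n$ has $s\ge1$ non-zero coordinates, then
\begin{equation}\label{eq:KR}
\sup_x\PP\Big(\sum_ju_j\xi_j=x\Big)\le\frac{C_0}{\sqrt{\alpha s}},
\end{equation}
where $C_0$ is absolute.

\begin{lem}\label{lem:paley}
Let $q$ be odd and squarefree, and let $\chi_q$ be the Jacobi symbol modulo $q$. Let $U_1,U_1',U_2,U_2'$ be independent random vectors in $\ZZ^2$, with $U_i'$ distributed as $U_i$. Then
\[
|\EE\chi_q(U_1\wedge U_2)|\le\frac{\sqrt q}2\sum_{i=1}^2\PP\big(q\mid U_i\wedge U_i',\ U_i\ne0,\ U_i'\ne0\big).
\]
\end{lem}

\begin{proof}
Choose representatives for the points of the projective line modulo each prime $p\mid q$, and combine them by the Chinese remainder theorem. Let $Q$ be the matrix $(\chi_q(u\wedge v))_{u,v}$ indexed by these representatives. We claim that $QQ^T=qI$. It suffices to treat $q=p$, where $Q$ is Paley's matrix \cite{Pa}, since in general $Q$ is a tensor product of these. The diagonal entries of $QQ^T$ equal $p$. For $u\ne u'$ the forms $u\wedge v$ and $u'\wedge v$ in $v$ are independent, so $\sum_{v\in\mathbb F_p^2}\chi_p(u\wedge v)\chi_p(u'\wedge v)=0$. This sum is $p-1$ times the $(u,u')$ entry, which proves the claim.

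A vector which vanishes modulo some $p\mid q$ contributes nothing to the expectation. Any other vector is congruent to $gu$ for a unique unit $g$ and a unique representative $u$. Hence the expectation equals $f_1^TQf_2$, where $f_i(u)=\sum_g\chi_q(g)\PP(U_i\equiv gu)$. It is therefore at most $\sqrt q\,\|f_1\|_2\|f_2\|_2$ in absolute value. Finally, $\|f_i\|_2^2$ is at most the probability that $U_i$ and $U_i'$ define the same projective point, and hence at most the $i$th probability in the statement.
\end{proof}

\begin{lem}\label{lem:sieve}
Let $M$ be an integer matrix with independent rows $R_1,\dots,R_n$ and entries bounded in absolute value by $H\ge1$. For $i=1,2$ let $\cG_i$ be an event determined by $R_i,R_3,\dots,R_n$. Let $R_i'$ be an independent copy of $R_i$, and let $\cG_i'$ be the event $\cG_i$ with $R_i'$ in place of $R_i$. Assume that $0<\rho\le1$ and
\[
\PP\big(\cG_i\cap\cG_i'\cap\{\det(R_i,R_i',R_3,\dots,R_n)=0\}\big)\le\rho,\qquad i=1,2.
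\]
Then, with $\lambda=n\log(2nH)$, every integer $a\ne0$ satisfies
\[
\PP\big(\cG_1\cap\cG_2\cap\{\det M=ay^2\text{ for some }y\ne0\}\big)\le C\lambda\sqrt\rho\,\log(2/\rho).
\]
\end{lem}

\begin{proof}
We use Heath-Brown's square sieve \cite{HB}. We may assume that $a$ is squarefree, and that $\lambda\le\rho^{-1/2}$, since otherwise the bound is trivial.

Given $R_3,\dots,R_n$, there is a linear map $\pi:\ZZ^n\to\ZZ^2$ with
\[
\det(x,x',R_3,\dots,R_n)=\pi(x)\wedge\pi(x').
\]
Indeed, if these rows are dependent, take $\pi=0$. Otherwise the left-hand side is an integral alternating form on $\ZZ^n/(\ZZ^n\cap\operatorname{span}(R_3,\dots,R_n))\cong\ZZ^2$, so it is an integer multiple of $\wedge$, and the multiplier can be absorbed into one coordinate.

Put $U_i=\mathbf 1_{\cG_i}\pi(R_i)$ and $U_i'=\mathbf 1_{\cG_i'}\pi(R_i')$. Each of the numbers $U_1\wedge U_2$ and $U_i\wedge U_i'$ has absolute value at most $(nH)^n$. So, when it is not zero, it has at most $\lambda$ odd prime factors.

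Let $N=\lceil2\lambda/\sqrt\rho\,\rceil$ and let $p,p'$ run over the first $N$ odd primes, which are all at most $CN\log N$. Denote the probability to be bounded by $P$. On the event in question, $a\,(U_1\wedge U_2)$ is a non-zero square with the same prime factors as $\det M$. Hence $\sum_p\chi_p(a\,(U_1\wedge U_2))\ge N-\lambda\ge N/2$ there. Taking the second moment of this sum gives
\[
\tfrac14N^2P\le N+\sum_{p\ne p'}|\EE\chi_{pp'}(U_1\wedge U_2)|.
\]
Apply Lemma~\ref{lem:paley} conditionally on $R_3,\dots,R_n$, and average. Splitting according to whether $U_i\wedge U_i'$ vanishes, we have
\[
\sum_{p\ne p'}\PP\big(pp'\mid U_i\wedge U_i',\ U_i\ne0,\ U_i'\ne0\big)\le N^2\rho+\lambda^2.
\]
Thus $P\le4/N+C(N\rho+\lambda^2/N)\log N$. Since $\log N\le C\log(2/\rho)$, the lemma follows.
\end{proof}

The square root in Lemma~\ref{lem:sieve} is too costly for Theorem~\ref{thm:A} unless $\rho$ is much smaller than the probability of a zero row. Lemmas~\ref{lem:row}--\ref{lem:inverse} achieve this by discarding rows with few non-zero entries, an idea also used in \cite{LT,JSS}. In these lemmas $M=S+X$ is as in Theorem~\ref{thm:B}, $d=\alpha n\ge\frac12\log n$, and $n$ is larger than an absolute constant. The rows of $M$ are $R_1,\dots,R_n$, and $V_i$ is the span of all rows except $R_i$. All subspaces are subspaces of $\mathbb Q^n$. We call $V$ \emph{spread} if $V^\perp$ contains a vector with at least $n/8$ non-zero coordinates.

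Fix an absolute constant $L\ge3$ with $C_0/\sqrt{L/32}\le\frac14$, and put
\[
B=\lceil L/\alpha\rceil,\qquad K=\lfloor n/B\rfloor,\qquad k=\lfloor K/4\rfloor.
\]
Then $d/(2L)\le K\le d$. Divide the first $KB$ columns into $K$ blocks of length $B$. Fewer than $B=o(n)$ columns are left over. A block is \emph{active} in row $i$ if the $i$th row of $X$ does not vanish on it. This fails with probability $(1-\alpha)^B\le\frac1{16}$. We call $R_i$ \emph{full} if at least $K/2$ blocks are active in it, so that
\begin{equation}\label{eq:full}
\PP(R_i\text{ is not full})\le2^K16^{-K/2}=2^{-K}.
\end{equation}

Let $Z_b\in\ZZ^n$ be supported on the block $b$, and distributed there as a row of $X$ conditioned on $b$ being active. Any given coordinate of $Z_b$ is non-zero with probability at most $2\alpha$, and $Z_b$ takes no value with probability above $2\kappa$. For $\theta\in\mathbb R^n/\ZZ^n$ put
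\[
\psi_b(\theta)=\EE\,e(\theta\cdot Z_b),\qquad\Psi(\theta)=\frac1K\sum_b|\psi_b(\theta)|^2.
\]
Then $\Psi$ is the characteristic function of $Z=Z_b-Z_b'$, where $b$ is a uniformly chosen block and $Z_b'$ is an independent copy of $Z_b$. Let $Y_m$ be the sum of $m$ independent copies of $Z$.

For a subspace $V$, let $T_V$ be the image in $\mathbb R^n/\ZZ^n$ of the real orthogonal complement of $V$. It is a torus, and we give it the Haar probability measure $\mu$. For $x\in\ZZ^n$ we have $\int_{T_V}e(\theta\cdot x)\,d\mu=\mathbf 1_{x\in V}$. Hence
\[
p_m(V):=\PP(Y_m\in V)=\int_{T_V}\Psi^m\,d\mu,
\]
which is positive and non-increasing in $m$.

\begin{lem}\label{lem:row}
For every $i$ and every subspace $V$, $\PP(R_i\in V,\ R_i\text{ is full})\le p_k(V)$.
\end{lem}

\begin{proof}
Condition on the set $A$ of active blocks and on the entries in the leftover columns. Then $R_i$ is distributed as a fixed vector plus $\sum_{b\in A}Z_b$, with independent summands. So it lies in $V$ with probability at most $\int_{T_V}\prod_{b\in A}|\psi_b|\,d\mu$. Given $|A|=r\ge K/2$, the set $A$ is uniformly distributed. By the inequalities of Maclaurin and Cauchy--Schwarz, the average of the integrand over $A$ is at most
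\[
\Big(\frac1K\sum_b|\psi_b|\Big)^r\le\Psi^{r/2}\le\Psi^k.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:halasz}
Fix an integer $\ell\ge2$ and let $1\le m\le k/(2\ell^2)$. If $n$ is large in terms of $\ell$ and $V$ is spread, then $p_k(V)\le\frac2\ell\,p_m(V)$.
\end{lem}

\begin{proof}
This is the level set argument of Hal\'asz \cite{Ha}, as used in \cite{KKS,TV}. Put $h=1-\Psi=2\,\EE\sin^2(\pi\theta\cdot Z)$. By Minkowski's inequality, $\sqrt h$ is subadditive.

Let $v\in V^\perp$ have at least $n/8$ non-zero coordinates. At least $KB/16$ of them lie in blocks, so at least $K/32$ blocks contain at least $B/32$ of them each. For such a block, \eqref{eq:KR} shows that $v\cdot Z_b$ has no atom larger than $\frac14\cdot\frac{16}{15}<\frac12$. Therefore
\begin{equation}\label{eq:hmax}
\max_{T_V}h\ge\int_{T_V}h\,d\mu=\PP(Z\notin V)\ge\tfrac1{64}.
\end{equation}

Let $A=\{\theta\in T_V:h(\theta)\le1/(100\ell^2)\}$. Since $k-m\to\infty$, we have $\Psi^k\le\Psi^m/\ell$ outside $A$. For $0<\tau<1$ let $E_\tau=\{\theta\in A:\Psi(\theta)^k\ge\tau\}$. On $E_\tau$ we have $h\le\log(1/\tau)/k$. So on the $\ell$-fold sumset $E_\tau^*=E_\tau+\dots+E_\tau$ we have
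\[
h\le\min\Big(\frac1{100},\frac{\ell^2\log(1/\tau)}k\Big),\qquad\text{and hence}\qquad\Psi^m\ge e^{-2mh}\ge\tau.
\]
By \eqref{eq:hmax}, the compact set $E^*_\tau$ is not all of $T_V$, so its measure is less than $1$. Kneser's theorem \cite{Kn} states that $\mu(E+E')\ge\min(1,\mu(E)+\mu(E'))$ for non-empty compact subsets $E,E'$ of a torus. It gives $\mu\{\Psi^m\ge\tau\}\ge\mu(E^*_\tau)\ge\ell\mu(E_\tau)$. Integrating over $\tau$ yields $\int_A\Psi^k\,d\mu\le p_m(V)/\ell$, and adding the integral outside $A$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:torus}
Let $\beta>0$ be smaller than a suitable absolute constant, and assume that
\begin{equation}\label{eq:beta}
\alpha\le\beta^4\qquad\text{or}\qquad\kappa\le\beta^{4/\beta}.
\end{equation}
If $W$ has dimension $w$ and $\theta$ is uniform on $T_W$, then $\PP(\Psi(\theta)>\beta+4Lw/n)\le\beta^K$.
\end{lem}

\begin{proof}
There is a set $J$ of $n-w$ coordinates onto which $W^\perp$ projects surjectively. The $\theta_j$, $j\in J$, are then independent and uniform on $\mathbb R/\ZZ$. Put
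\[
f_b=\big|\EE_{Z_b}\big[e(\theta\cdot Z_b)\mathbf 1_{Z_b\text{ vanishes outside }J}\big]\big|,\qquad F=\frac1K\sum_bf_b.
\]
We have $|\psi_b|\le f_b+2\alpha|b\setminus J|$, and so $\Psi\le F+2\alpha w/K\le F+4Lw/n$. The $f_b$ are independent and take values in $[0,1]$. By Parseval's identity $\EE f_b^2\le2\kappa$, so $\EE F\le\sqrt{2\kappa}$.

If $\kappa\le\beta^{4/\beta}$, Chernoff's bound gives $\PP(F>\beta)\le(e\sqrt{2\kappa}/\beta)^{\beta K}\le\beta^K$.

If $\alpha\le\beta^4$, then $\EE F\le\beta/2$, because $\kappa\le\alpha$. Changing one $\theta_j$ changes $F$ by at most $4\alpha/K\le8L/n$. The bounded differences inequality gives $\PP(F>\beta)\le\exp(-\beta^2n/(128L^2))$. This is at most $\beta^K$, since $n=d/\alpha\ge K\beta^{-4}$.
\end{proof}

\begin{lem}\label{lem:swap}
Let $\cV$ be a family of subspaces, let $m,t\ge1$ be integers and let $G>0$. Assume that every $V\in\cV$ satisfies
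\begin{enumerate}
\item $p_m(V)\ge G\,p_k(V)$;
\item $p_m(W)\le\frac12p_m(V)$ for every subspace $W\subseteq V$ of dimension at most $2t$.
\end{enumerate}
Then for every $i$,
\[
\PP(V_i\in\cV\text{ and at most }t\text{ rows are not full})\le\binom nt\Big(\frac2G\Big)^t.
\]
\end{lem}

\begin{proof}
This is a version of the swapping argument of Kahn, Koml\'os and Szemer\'edi \cite{KKS}, see also \cite{TV}. Delete the row $R_i$. For $V\in\cV$, let $\mathcal E_V$ be the event that the remaining rows span $V$ and at most $t$ of them are not full. Let $W_0$ be the span of those that are not full, and let $Y^{(1)},\dots,Y^{(t)}$ be copies of $Y_m$, independent of each other and of $M$.

Condition on the rows and assume that $\mathcal E_V$ holds. Expose the $Y^{(j)}$ one at a time. By (2), with probability at least $(p_m(V)/2)^t$ they all lie in $V$ and are linearly independent modulo $W_0$. In that case the exchange lemma in $V/W_0$ provides a set $I$ of $t$ indices of full rows such that the $Y^{(j)}$ and the rows outside $I\cup\{i\}$ span $V$. Call this last event $\mathcal F_{I,V}$. It is independent of the rows in $I$, which are full and lie in $V$. By Lemma~\ref{lem:row} and (1),
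\[
\PP(\mathcal E_V)\Big(\frac{p_m(V)}2\Big)^t\le\sum_{|I|=t}\PP(\mathcal F_{I,V})\Big(\frac{p_m(V)}G\Big)^t.
\]
Cancel $p_m(V)^t$ and sum over $V$. For a fixed $I$ the events $\mathcal F_{I,V}$ are disjoint, so the lemma follows.
\end{proof}

\begin{lem}\label{lem:main}
There are absolute constants $c_1\in(0,\frac14]$ and $\beta_0\in(0,\frac18)$, with $\beta_0^{c_1}\le e^{-200}$, such that the following holds. Let $n^{-c_1}\le\beta\le\beta_0$ satisfy \eqref{eq:beta}, and put $\rho=\beta^{c_1d}$. Then, outside an event of probability $n\rho+e^{-3n}$, at most $\beta n$ rows are not full, and $p_k(V_i)\le\rho$ for every $i$ such that $V_i$ is spread.
\end{lem}

\begin{proof}
Put $\varepsilon=1/(64L)$ and $t_1=\lfloor\varepsilon n\rfloor$. Fix an absolute constant $\ell$ so large that $2^n(4/\ell)^{t_1}\le e^{-4n}$, and let $m=2\lfloor k/(4\ell^2)\rfloor$. Then $c_2d\le m\le k\le K$ with $c_2$ absolute. Take $c_1=c_2/16$, and then take $\beta_0\le\varepsilon/2$ sufficiently small. Since $\log n\le2d$, these choices give
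\[
\beta\ge e^{-2c_1d}\ge2^{-m/4},\qquad\rho\ge\beta^{m/16},\qquad\beta^K\le\beta^{m/4}\le\rho/4.
\]
Put $t_2=\lceil\beta n\rceil\le t_1$. As $t_2\ge n^{1-c_1}$ and $\log(1/\beta)\le\log n$, we also have $2^{-mt_2/2}\le\rho/2$. By \eqref{eq:full}, the probability that more than $\beta n$ rows are not full is at most
\[
\binom n{t_2}2^{-Kt_2}\le(e2^{-K}/\beta)^{t_2}\le2^{-mt_2/2}.
\]
We split the spread subspaces with $p_k(V)>\rho$ into two families, according to how quickly $p_m(V)$ decays.

Let $\cV_1$ consist of those with $p_{m/2}(V)\le2^{m-2}p_m(V)$. We apply Lemma~\ref{lem:swap} with $m$, $t_1$ and $G=\ell/2$. Condition (1) is Lemma~\ref{lem:halasz}. For (2), let $W\subseteq V$ have dimension at most $2t_1$. By Lemma~\ref{lem:torus}, $\Psi\le\frac14$ on $T_W$ outside a set of measure $\beta^K$. Hence
\[
p_m(W)\le2^{-m}p_{m/2}(W)+\beta^K\le2^{-m}p_{m/2}(V)+\frac\rho4\le\frac12p_m(V).
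\]
The bound given by Lemma~\ref{lem:swap} is at most $e^{-4n}$.

Let $\cV_2$ consist of the rest. They satisfy $p_{m/2}(V)>2^{m-2}p_k(V)$, so we apply Lemma~\ref{lem:swap} with $m/2$, $t_2$ and $G=2^{m-2}$. To check (2), let $\dim W\le2t_2\le4\beta n$. By Lemma~\ref{lem:torus}, $\Psi\le17L\beta\le\sqrt\beta$ on $T_W$ outside a set of measure $\beta^K$. Hence
\[
p_{m/2}(W)\le\beta^{m/4}+\beta^K\le\frac\rho2\le\frac12p_{m/2}(V).
\]
This time the bound is at most $(8e2^{-m}/\beta)^{t_2}\le2^{-mt_2/2}$.

Summing over $i$, the exceptional event has probability at most $\rho/2+n(e^{-4n}+\rho/2)\le n\rho+e^{-3n}$.
\end{proof}

\begin{lem}\label{lem:inverse}
With probability at least $1-e^{-3n}$, either $M$ is singular or $V_i$ is spread for at least $n/2$ indices $i$.
\end{lem}

\begin{proof}
If $M$ is invertible, then $V_i^\perp$ is spanned by the $i$th column of $M^{-1}$. Assume that more than $n/2$ of these columns have fewer than $n/8$ non-zero coordinates. Collect such columns one at a time, until the union $J$ of their supports has size at least $n/8$. Then $|J|\le n/4$, and by linear independence we have used at most $\lceil n/8\rceil$ columns. A generic combination of them has support exactly $J$, and is orthogonal to all rows outside a set $I$ of size at most $n/4$.

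Choose a set $I'$ of at most $|J|$ rows outside $I$ whose restrictions to $J$ span the restrictions of all rows outside $I$. Then every vector supported in $J$ and orthogonal to the rows in $I'$ is orthogonal to all rows outside $I$.

Now fix $I$, $I'$ and $J$, and expose the rows in $I'$. Choose a vector with support exactly $J$ orthogonal to them, if there is one. At least $n/2$ further rows must be orthogonal to it, and by \eqref{eq:KR} each is so with probability at most $C_0/\sqrt{d/8}=o(1)$, independently. There are at most $8^n$ choices of $(I,I',J)$, so the total probability is less than $e^{-3n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:C}]
The first clause is Lemma~\ref{lem:sieve} with $\cG_1$ and $\cG_2$ equal to the whole space.

For the second clause we use the theorem of Jain, Sah and Sawhney \cite{JSS}. It states that for a fixed finitely supported law which is not uniform on its support,
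\begin{multline*}
\PP(\det X=0)=\PP(X\text{ has a zero row or column})\\
+(1+o(1))\,\PP(\text{two rows or two columns of }X\text{ are equal up to sign}).
\end{multline*}
For our law, two independent entries are equal with probability $\frac38$, and opposite with the same probability. So the probability that $X$ is singular and has no zero row or column is at most $\rho=3n^2(3/8)^n$.

Let $\cG_i$ be the event that the matrix formed by rows $i,3,\dots,n$ of $X$ has no zero row or column. The hypothesis of Lemma~\ref{lem:sieve} holds with this $\rho$, and $\cG_1\cap\cG_2$ fails with probability at most $6n2^{-n}$. Hence $\det X$ is a square with probability at most
\[
\PP(\det X=0)+6n2^{-n}+Cn^3(\log n)(3/8)^{n/2},
\]
which is at most $n^4(3/8)^{n/2}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $\beta$ and $\rho$ be as in Lemma~\ref{lem:main}. For $i\ne j$, let $\cG_{ij}$ be the event that $R_i$ is full, $V_j$ is a hyperplane and $p_k(V_j)\le\rho$. It does not depend on $R_j$.

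We apply Lemma~\ref{lem:sieve} with $R_i,R_j$ as the first two rows, which may change the sign of $a$, and with the events $\cG_{ij}$ and $\cG_{ji}$. On $\cG_{ij}$, the determinant in the hypothesis of that lemma vanishes only if $R_i'\in V_j$. On $\cG_{ij}'$, the row $R_i'$ is full. So by Lemma~\ref{lem:row} the hypothesis holds with our $\rho$.

Assume that $M$ is invertible and that the exceptional events of Lemmas~\ref{lem:main} and~\ref{lem:inverse} do not occur. Then at least $n/2-\beta n\ge2$ indices $i$ have $R_i$ full and $p_k(V_i)\le\rho$. For any two of them, $\cG_{ij}\cap\cG_{ji}$ holds. Summing over pairs, the probability in the theorem is at most
\[
Cn^3\log(2nH)\sqrt\rho\,\log(2/\rho)+n\rho+2e^{-3n}.
\]
Since $n\le e^{2d}\le\rho^{-1/100}$, this is at most
\begin{equation}\label{eq:final}
\big(\beta^{c_1d/3}+e^{-2n}\big)\log(2H).
\end{equation}

It remains to choose $\beta$. If $\kappa\le\beta_0^{4/\beta_0}$, take $\beta=\beta_0$. As $d\le n/2$, \eqref{eq:final} is then at most $e^{-3d}\log(2H)$, which is the second claim.

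If $\alpha\le\alpha_0:=\beta_0^{1/c_1}$, take $\beta=\alpha^{c_1}$. This is allowed because $\alpha\ge1/n$ and $c_1\le\frac14$. As $\alpha^d\ge e^{-n}$, \eqref{eq:final} is then at most $\alpha^{cd}\log(2H)$.

For $\alpha>\alpha_0$ we use a result of Hunter, Kwan and Sauermann \cite{HKS}, stated also as the case $k=1$ of \cite[Theorem 1.1]{Po}: a matrix with independent entries, none of which has an atom larger than $1-\alpha_0$, is singular with probability at most $e^{-c'n}$, where $c'=c'(\alpha_0)>0$. It applies to both matrices in the hypothesis of Lemma~\ref{lem:sieve}. With $\cG_1$ and $\cG_2$ the whole space, that lemma gives the bound $e^{-c'n/3}\log(2H)$. This is at most $\alpha^{cd}\log(2H)$ if $c\le c'/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Take $S=0$ and put $z=(1-\alpha)^n$. Since $\alpha\le\frac12$, we have $z\ge4^{-d}\ge2^{-n}$.

We start with the second equality. We may pass to a subsequence along which $nz\to\nu\in[0,\infty]$. If $\nu=\infty$, there is a zero row with probability $1-(1-z)^n\to1$. If $\nu=0$, the probability of a zero row or column is $2nz+O(n^2z^2)$, by inclusion--exclusion. Otherwise $\alpha\to0$. Any $r$ given rows and $r'$ given columns all vanish with probability $z^{r+r'}(1-\alpha)^{-rr'}$. So by the method of factorial moments, the number of zero rows and columns is asymptotically Poisson with mean $2\nu$. The equality follows in all three cases.

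If $d<\frac34\log n$, then $nz\to\infty$, and both sides of the first equality tend to $1$. Assume therefore that $d\ge\frac34\log n$. It is enough to show that, with probability $1-o(\min(1,nz))$, either $\det X$ is not a square or $X$ has a zero row or column.

By Theorem~\ref{thm:B}, non-zero squares have probability at most $2e^{-2d}=o(z)$.

Suppose now that $X$ is singular and has no zero row or column. By Lemma~\ref{lem:circuit} below, applied to $X$ and to its transpose, we may assume that every non-zero vector in the left or right kernel has more than $n/8$ non-zero coordinates. We may also exclude the exceptional event of Lemma~\ref{lem:main} with $\beta=\beta_0$. Fewer than $n/8$ rows are then not full, so a dependency among the rows involves some full row $R_i$. For this $i$ we have $R_i\in V_i$. Thus $V_i^\perp$ is the right kernel of $X$, so $V_i$ is spread, and $p_k(V_i)\le\rho$.

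Since $R_i$ is independent of $V_i$, Lemma~\ref{lem:row} shows that such an index $i$ exists with probability at most $n\rho$. Together with the exceptional event of Lemma~\ref{lem:main}, this contributes $2n\rho+e^{-3n}$. That is $o(z)$, because $\rho\le e^{-200d}$ and $n\le e^{2d}$.
\end{proof}

\begin{lem}\label{lem:circuit}
Assume that $\alpha\le\frac12$, $d=\alpha n\ge\frac34\log n$ and $\kappa\le\kappa_0$, where $\kappa_0$ is a sufficiently small absolute constant. Put $z=(1-\alpha)^n$. Then the probability that $X$ has a minimal linearly dependent set of columns of size between $2$ and $n/8$ is $o(\min(1,nz))$.
\end{lem}

\begin{proof}
Let $q_s$ be the supremum of $\PP(\sum u_j\xi_j=0)$ over vectors $u$ with exactly $s$ non-zero coordinates. If a set $J$ of $s$ columns is minimally dependent, then the dependency $u$ has support $J$ and is determined, up to a scalar, by $s-1$ rows whose restrictions to $J$ are independent. Each of these rows has at least two non-zero entries in $J$, and all other rows are orthogonal to $u$. So the expected number of such sets is at most
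\[
N_s=\binom ns\binom n{s-1}\min(1,s^2\alpha^2)^{s-1}q_s^{\,n-s+1}.
\]
A row with exactly one non-zero entry in $J$ is not orthogonal to $u$, so
\begin{equation}\label{eq:one}
q_s\le1-s\alpha(1-\alpha)^{s-1}.
\end{equation}
Put $L_1=(100C_0)^2$ and recall that $z\ge4^{-d}\ge2^{-n}$. We distinguish three ranges of $s$.

If $s\alpha\le\frac1{20}$, then $s=o(n)$, and \eqref{eq:one} gives $q_s\le1-0.95s\alpha$. Hence
\[
N_s\le n(2ed)^{2s}e^{-0.9sd}\le ne^{-0.8sd}.
\]
The sum over $s\ge2$ is at most $2ne^{-1.6d}$, which is both $o(nz)$ and $o(1)$.

If $s\alpha>L_1$ and $s\le n/8$, then $q_s\le\frac1{100}$ by \eqref{eq:KR}. So $N_s\le4^n100^{-7n/8}\le e^{-2n}$, and these terms sum to $o(z)$.

If $\frac1{20}<s\alpha\le L_1$, then $s=o(n)$, so the binomial coefficients are $e^{o(n)}$. By \eqref{eq:one}, $q_s\le1-c_3$ with $c_3=4^{-L_1}/20$, and hence $N_s\le e^{-c_3n/2}$. These terms sum to $o(z)$ when $\alpha\le c_3/4$. When $\alpha>c_3/4$, condition on which entries of a row are non-zero in $J$, and on the values of all but one of them. This gives
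\[
q_s\le(1-\alpha)^s+\kappa/\alpha\le(1-\alpha)^{3/2},
\]
since $s\ge2$ and $\kappa_0$ is small. Then $N_s\le z^{3/2}e^{o(n)}$. As $z\le e^{-c_3n/4}$, the sum is again $o(z)$.
\end{proof}

\subsection*{Acknowledgements}
The question, and the idea of attacking it through a bound on the singularity probability, are taken from \cite{BK}. Character sums have been used before to bound sumsets inside the squares, for example in \cite{Gy}. The separation of kernel vectors by the size of their support, used for Theorem~\ref{thm:A}, is standard, see for example \cite{FKS}.

\begin{thebibliography}{99}
\bibitem{BK} L. Bary-Soroker and G. Kozma, \emph{Supplement to the article ``Irreducible polynomials with bounded height''}, arXiv:1805.09079.
\bibitem{BR} A. Basak and M. Rudelson, \emph{Sharp transition of the invertibility of the adjacency matrices of sparse random graphs}, Probab. Theory Related Fields 180 (2021).
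\bibitem{BBK} G. Blachar, E. Breuillard and G. Kozma, \emph{Galois groups of random polynomials of large degree}, arXiv:2609.40123.
\bibitem{FKS} A. Ferber, M. Kwan and L. Sauermann, \emph{Singularity of sparse random matrices: simple proofs}, arXiv:2011.01291.
\bibitem{Gy} K. Gyarmati, \emph{On a problem of Diophantus}, Acta Arith. 97 (2001).
\bibitem{Ha} G. Hal\'asz, \emph{Estimates for the concentration function of combinatorial number theory and probability}, Period. Math. Hungar. 8 (1977).
\bibitem{HB} D. R. Heath-Brown, \emph{The square sieve and consecutive square-free numbers}, Math. Ann. 266 (1984).
\bibitem{Hu} H. Huang, \emph{Rank deficiency of random matrices}, Electron. Commun. Probab. 27 (2022).
\bibitem{HKS} Z. Hunter, M. Kwan and L. Sauermann, \emph{Exponential anticoncentration of the permanent}, preprint, 2025.
\bibitem{JSS} V. Jain, A. Sah and M. Sawhney, \emph{Singularity of discrete random matrices}, Geom. Funct. Anal. 31 (2021), arXiv:2010.06554.
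\bibitem{JLY} J. Jung, J. Lee and M. Yu, \emph{Sharp threshold for universality of cokernels of classical random matrix models over the $p$-adic integers}, arXiv:2603.12879.
\bibitem{KKS} J. Kahn, J. Koml\'os and E. Szemer\'edi, \emph{On the probability that a random $\pm1$-matrix is singular}, J. Amer. Math. Soc. 8 (1995).
\bibitem{Kn} M. Kneser, \emph{Summenmengen in lokalkompakten abelschen Gruppen}, Math. Z. 66 (1956).
\bibitem{LT} A. E. Litvak and K. E. Tikhomirov, \emph{Singularity of sparse Bernoulli matrices}, Duke Math. J. 171 (2022), arXiv:2004.03131.
\bibitem{NP} H. H. Nguyen and E. Paquette, \emph{Surjectivity of near square random matrices}, arXiv:1802.00001.
\bibitem{NW} H. H. Nguyen and M. M. Wood, \emph{Random integral matrices: universality of surjectivity and the cokernel}, Invent. Math. 228 (2022).
\bibitem{Pa} R. E. A. C. Paley, \emph{On orthogonal matrices}, J. Math. and Phys. 12 (1933).
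\bibitem{Po} A. R. Polavarapu, \emph{Exponential rank bounds for random matrices}, arXiv:2606.25204.
\bibitem{R} B. A. Rogozin, \emph{An estimate for concentration functions}, Theory Probab. Appl. 6 (1961).
\bibitem{TV} T. Tao and V. Vu, \emph{On random $\pm1$ matrices: singularity and determinant}, Random Structures Algorithms 28 (2006).
\end{thebibliography}
\end{document}
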